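# On the welfare limits of undesirable goods in multidimensional screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist with quadratic cost sells $d$ qualities to agents with linear utilities, and may add $k$ costless qualities that they dislike. We fix a density of tastes with bounded support, let the aversions vary freely, and ask which pairs of profit and consumer surplus can be approached by optimal menus. All of them lie in a convex region computed from a one-parameter family of Rochet–Choné problems. For $d=1$, one undesirable quality gives the whole region, for every density. In particular, an arbitrarily small gain in profit can cost consumers almost all their surplus. For $d\ge2$, one undesirable quality reaches a point of the upper boundary whenever the constraints other than participation are inactive in the corresponding problem. For uniform tastes on a box with a vertex at the origin and $d\ge 2$, two undesirable qualities give the whole region, and one does not.

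**Keywords:** adverse selection, nonlinear pricing, undesirable goods, consumer surplus, convexity constraint, obstacle problem.

## 1 Introduction

The theory of nonlinear pricing, developed by Mussa & Rosen [12] for scalar types and by Armstrong [1] and Rochet & Choné [15] for multidimensional ones, describes a seller who sorts customers through qualities they like. Lachapelle & Santambrogio [8] added a quality that costs nothing and that everybody dislikes, such as risk or the discomfort of a third-class carriage. They showed that it is useless when aversion is independent of taste, and profitable for some correlations. This leaves a basic question. What do the seller and the consumers gain or lose when such a quality is allowed? Since aversions are hard to observe, we look for an answer that covers all of their possible correlations with tastes.

Later work has mostly asked whether the instrument is used. Yang [16] proves that it is not when the productive quality is scalar and higher types are less averse, and gives further conditions for ordered types in [17]. On the welfare side, Deneckere & McAfee [4] show that damaging a good may benefit everybody.

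Complete descriptions of welfare are known for a different instrument, the segmentation of the market by an observable signal. Bergemann, Brooks & Morris [2] find a triangle of outcomes for a single indivisible good. Haghpanah & Siegel [5, 6] show that the triangle can fail with several goods, although Pareto improvements generically remain. Bergemann, Heumann & Wang [3] find the efficient outcomes for scalar tastes and variable quality. An undesirable quality differs from a signal in two ways: agents may lie about their aversion, and sorting them destroys surplus.

We keep the linear utilities and the quadratic cost of [8]. To each density $f$ of tastes with bounded support we associate a convex region $\mathcal R(f)$ in the plane of profit and consumer surplus. Its lower left corner has the classical profit and no consumer surplus. Our results are the following, where outcomes are taken up to closure.

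- In every dimension, and with any number of undesirable qualities, all outcomes lie in $\mathcal R(f)$ (Theorem 2.1).
- For scalar tastes, the outcomes with one undesirable quality are exactly the points of $\mathcal R(f)$, with no regularity assumption on $f$ (Theorem 3.1). The same holds in any dimension if the norm and the direction of the taste vector are independent.
- In any dimension, one undesirable quality reaches a point of the upper boundary if the convexity and monotonicity constraints are inactive in the variational problem that defines this point (Theorem 4.1).
- For uniform tastes on $\prod_i[0,L_i]$ with $d\ge2$, one undesirable quality reaches the whole upper boundary but not the lower left corner. Two give exactly $\mathcal R(f)$ (Theorem 4.2).

We impose no common bound on the ratio between aversions, and our constructions use large ratios. For general densities in dimension $d\geq 2$ we prove only the inclusion in $\mathcal R(f)$.

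The example of [8], with tastes $\theta$ uniform on $[1,2]$, shows what is at stake. The classical menu sells the quality $x=2(\theta-1)$, earns $2/3$ and leaves $1/3$ to consumers. No distribution of aversions brings their surplus above $13/36$. Now give the taste $\theta$ the aversion $1/(2-\theta)$, and sell the same $x$ at the price $x^2$, together with an amount $x(2-\theta)^2$ of the undesirable quality. An agent with taste $\theta'$ gets $-x(\theta-\theta')^2/(2-\theta')$ from this contract. The menu is therefore incentive compatible, it still earns $2/3$, and it leaves consumers nothing. We will see that for suitable bounded aversions every optimal menu has nearly this outcome. Segmentation cannot produce it.

Several ingredients are borrowed. For $d=1$ the upper boundary is also reached by segmentations, so its efficient part is the frontier studied in [3]. We claim no novelty for that curve. We reach it with the greedy decomposition of [2] and the ironing of [13]. The fixed fees of Section 4 have a scalar precedent in [3], and integration along paths of types appears in [1, 7]. Our bound uses the dual constraint of McCann & Zhang [11]. The discount of Lemma 2.4 is known from Madarász & Prat [9], and the idea that differences in aversion allow almost free separation from Pestieau, Possen & Slutsky [14].

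Section 2 states the problem, proves the bound and prepares the constructions. Sections 3 and 4 treat scalar and multidimensional tastes, and Section 5 comments on the results.

## 2 The extended problem and its outcomes

**General setting.** Let $f$ be a probability density on $\mathbb R^d_+$, supported in $\{|\theta|\le R\}$. An agent has a taste $\theta$ and an aversion $a\in(0,\infty)^k$, which is $-\alpha$ in the notation of [8]. A contract $(x,y,t)\in\mathbb R^d_+\times\mathbb R^k_+\times\mathbb R$ gives her the utility $\theta\cdot x-a\cdot y-t$ and gives the seller the *margin* $t-\frac12|x|^2$. Vectors are ordered coordinatewise, and $\xi_+$ is the coordinatewise positive part.

A *market* is a finite measure $h$ with compact support in $\mathbb R^d\times(0,\infty)^k$. A *mechanism* is a bounded Borel assignment of contracts to a set of types carrying $h$, such that each type weakly prefers her own contract to the others and gets a utility $u\ge0$. The profit $\Pi$, the consumer surplus $S$ and the waste $D$ are the integrals of the margin, of $u$ and of $a\cdot y$. They satisfy
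$$\Pi+S+D=\int\Big(\theta\cdot x-\tfrac12|x|^2\Big)dh. \tag{2.1}$$
We write $\Pi^*(h)$ for the supremum of the profit, and $\mathbb E$ for integrals against a probability.

Let $\mathcal H_k(f)$ be the set of markets that have a density and whose $\theta$-marginal is $f$. The *attainable set* $\mathcal A_k(f)$ is the closure of the set of outcomes $(\Pi,S)$ of optimal mechanisms of markets in $\mathcal H_k(f)$. A point is *firmly attainable* if, for every $\varepsilon>0$, some market in $\mathcal H_k(f)$ has all its optimal outcomes within $\varepsilon$ of it. Firmly attainable points form a closed set.

We will use some standard facts. A *menu* is a compact set of contracts containing the null one. It defines a mechanism, with ties broken in favour of the seller. Withdrawing the contracts with negative margin can only help the seller, and helps strictly if they were chosen with positive probability. A contract with nonnegative margin that is acceptable to $(\theta,a)$, with $|\theta|\le R$, satisfies
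$$|x|\le2R,\qquad 0\le t\le 2R^2,\qquad a\cdot y\le R^2/2. \tag{2.2}$$
So only menus inside a fixed compact set matter. If $h$ has a density, choices are determined almost everywhere by the gradient of the convex indirect utility. Hence $\Pi$ and $S$ are continuous under Hausdorff convergence of menus, and optimal mechanisms exist. Averages of optimal mechanisms are optimal, so their surpluses form a compact interval. This interval has a closed graph along any segment of such markets.

Finally, adding a quality whose aversion is independent of everything else changes no optimal outcome. As in [8], one averages the mechanism over the new aversion and converts the new disutility into a payment. This preserves incentives and $S$, and does not lower $\Pi$. What is attainable, or firmly attainable, with $k$ qualities therefore remains so with $k+1$.

**A family of variational problems.** Let $\mathcal K$ be the cone of nonnegative, nondecreasing, convex Lipschitz functions on $\mathbb R^d$. For $\lambda\in[0,1]$ put $\kappa=1-\lambda$ and
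$$J_\lambda(\varphi)=\int\Big(\kappa\,\theta\cdot\nabla\varphi-\varphi-\tfrac12|\nabla\varphi|^2\Big)f\,d\theta,\qquad V_\lambda=\sup_{\mathcal K}J_\lambda .$$
For $\lambda=0$ this is the classical problem of [15]. Since $J_\lambda$ is uniformly concave in $\nabla\varphi$, the gradients of all maximizing sequences converge in $L^2(f)$ to one field $p_\lambda$, which is continuous in $\lambda$. Rescaling such a sequence gives
$$V_\lambda=\tfrac12\mathbb E|p_\lambda|^2,\qquad \kappa\,\mathbb E[\theta\cdot p_\lambda]\ge\mathbb E|p_\lambda|^2 .\tag{2.3}$$
Define
$$x_\lambda=\lambda\theta+p_\lambda,\qquad P_\lambda=(\Pi_\lambda,S_\lambda)=\Big(\tfrac12\mathbb E|x_\lambda|^2,\ \mathbb E[(\theta-x_\lambda)\cdot x_\lambda]\Big).$$
Then $P_0$ is the classical outcome, and $P_1=(W,0)$, where $W=\frac12\mathbb E|\theta|^2$ is the first-best surplus. Our region is
$$\mathcal R(f)=\{(\pi,s):\ s\ge0,\ G_\lambda(\pi,s)\ge0\text{ for all }\lambda\in[0,1]\},$$
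$$G_\lambda(\pi,s)=\pi-\lambda(2\pi+s)+\lambda^2W-V_\lambda .$$

**Theorem 2.1.** *For all $d$ and $k$, every optimal mechanism of a market in $\mathcal H_k(f)$ satisfies*
$$G_\lambda(\Pi,S+D)\ge\tfrac12\mathbb E|x-x_\lambda|^2\qquad\text{for all }\lambda\in[0,1]. \tag{2.4}$$
*In particular $\mathcal A_k(f)\subset\mathcal R(f)$, and $S\le S_0+2\sqrt{W(\Pi-\Pi_0)}$.*

*Proof.* Mechanisms form a convex cone. Multiplying the optimal one by $1\pm\varepsilon$ gives $\mathbb Et=\mathbb E|x|^2$, whence
$$\mathbb E|x|^2=2\Pi,\qquad\mathbb E[\theta\cdot x]=2\Pi+S+D. \tag{2.5}$$
Adding to it $\varepsilon(\nabla\varphi,0,\theta\cdot\nabla\varphi-\varphi)$, with $\varphi\in\mathcal K$, gives
$$\mathbb E[x\cdot\nabla\varphi]\ge\mathbb E[\theta\cdot\nabla\varphi-\varphi]. \tag{2.6}$$
Therefore
$$\tfrac12\mathbb E|x-\lambda\theta|^2-\tfrac12\mathbb E|x-\lambda\theta-\nabla\varphi|^2=\mathbb E\Big[(x-\lambda\theta)\cdot\nabla\varphi-\tfrac12|\nabla\varphi|^2\Big]\ge J_\lambda(\varphi).$$
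Passing to the limit along a maximizing sequence and using (2.5) gives (2.4).

Next, $V_\lambda\ge V_0-\lambda\mathbb E[\theta\cdot x_0]=\Pi_0-\lambda(2\Pi_0+S_0)$. It follows that $\lambda(S-S_0)\le\Pi-\Pi_0+\lambda^2W$, and we optimize in $\lambda$. ∎

The region is the one lying under the arc described by $P_\lambda$.

**Proposition 2.2.** *Let $(\pi,s)\in\mathcal R(f)$ satisfy $G_\lambda(\pi,s)=0$. If $\lambda>0$, then $(\pi,s)=P_\lambda$. If $\lambda=0$, then $\pi=\Pi_0$ and $s\le S_0$. Moreover,*
$$\mathcal R(f)=\{(\Pi_\lambda,s):\ 0\le\lambda\le1,\ 0\le s\le S_\lambda\}.$$

*Proof.* Perturbing a maximizing sequence by $\varepsilon\varphi$ shows that $x_\lambda$ satisfies (2.6). The previous computation then gives $G_\mu(P_\lambda)\ge0$ for all $\mu$, and (2.3) gives $G_\lambda(P_\lambda)=0$.

Put $b=\kappa\theta-p_\lambda$. By (2.3), $\mathbb E[b\cdot p_\lambda]\ge0$, and so $\kappa\mathbb E[b\cdot\theta]=\mathbb E|b|^2+\mathbb E[b\cdot p_\lambda]\ge0$. Hence $S_\lambda\ge0$ and $P_\lambda\in\mathcal R(f)$.

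Since $V_\mu\ge V_\lambda-(\mu-\lambda)\mathbb E[\theta\cdot p_\lambda]$, the polynomial
$$\mu\mapsto\pi-\mu(2\pi+s)+\mu^2W-V_\lambda+(\mu-\lambda)\mathbb E[\theta\cdot p_\lambda]$$
is nonnegative on $[0,1]$. It vanishes at $\lambda$, where its derivative is $2\Pi_\lambda+S_\lambda-2\pi-s$. If $0<\lambda<1$, this derivative is zero, which together with $G_\lambda=0$ forces $(\pi,s)=P_\lambda$. If $\lambda=0$, its sign gives $s\le S_0$. If $\lambda=1$, its sign gives $2\pi+s\ge2W$, while $\pi+s=W$, so $(\pi,s)=(W,0)$.

For the last statement, note that lowering $s$ preserves the inequalities $G_\lambda\ge0$. From any point of $\mathcal R(f)$, we can raise $s$ until one of them is an equality. ∎

In particular, the largest consumer surplus in $\mathcal R(f)$ is $S_{1/2}$.

**Remark 2.3.** The proof of (2.4) also applies to a seller who observes a segmentation and offers an optimal classical menu in each segment. In that case $D=0$, so $\Pi\to\Pi_0$ forces $x\to x_0$ and, by (2.5), $S\to S_0$. Segmentation thus stays away from the corner $(\Pi_0,0)$ whenever $S_0>0$.

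**Building markets.** We will construct markets out of simple pieces, with the help of two lemmas. The *regret* of an agent for a contract in a menu is the utility she loses by taking it instead of her best one.

**Lemma 2.4.** *Assign the contracts of a menu, possibly at random, to a population of mass one, with mean margin $\bar m$ and mean regret $\bar r$. Let $0<\tau<1$, and lower each price by $\tau$ times the margin. The new menu earns at least $(1-\tau)(\bar m-\bar r/\tau)$.*

*Proof.* Each agent now maximizes her old utility plus $\tau$ times the old margin. The old margin of her new choice is therefore at least the assigned margin minus her regret divided by $\tau$. ∎

Let $h_0,\dots,h_N$ be markets with scalar aversions, each with a mechanism. We call these mechanisms *ordered* if $\theta\cdot x'-t'\le u(\theta,a)$ whenever $(\theta,a)$ is a type of $h_j$ and $(x',y',t')$ is a contract of some $h_{j'}$ with $j'>j$.

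Given $\Gamma>1$, put $e_j=\Gamma^j$ if $k=1$ and $e_j=(\Gamma^j,\Gamma^{-j})$ if $k=2$. The *stacked market* is the sum of the $h_j$, after the aversion $a$ in $h_j$ has been replaced by $ae_j$. Any of its mechanisms restricts to a mechanism of each $h_j$, with undesirable quality $e_j\cdot y$.

**Lemma 2.5.** *Suppose that $k=2$, or that $k=1$ and the mechanisms are ordered. For every $\gamma>0$ and all large $\Gamma$, the stacked market has a mechanism earning at least the sum of the given profits minus $\gamma$. The threshold for $\Gamma$ depends only on $\gamma$, $N$, the total mass, the range $[a_-,a_+]$ of the aversions and an upper bound for $\theta\cdot x'-t'$.*

*Proof.* Fix a small $\varepsilon>0$. If $k=2$, replace a contract $(x,y,t)$ of $h_j$ by
$$\Big(x,\ \tfrac12(y+\varepsilon)(\Gamma^{-j},\Gamma^j),\ t-\varepsilon a_+\Big).$$
Incentives and participation within $h_j$ are preserved. The types of the other markets would bear a disutility of at least $\varepsilon a_-\Gamma/2$, which deters them when $\Gamma$ is large.

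If $k=1$, use instead $\big(x,\ \Gamma^{-j}(y+\varepsilon),\ t-(N+1-j)\varepsilon a_+\big)$. A type of $h_j$ now gets at least $u+(N-j)\varepsilon a_+$. By the ordering, no contract of a later market gives her more. A contract of an earlier market carries a disutility of at least $\varepsilon a_-\Gamma$.

In both cases the loss of profit tends to zero with $\varepsilon$. ∎

A *block* is a market with scalar aversions, together with a field $\xi$ of virtual tastes in $\mathbb R^d$. It is *plain* if all its mechanisms satisfy
$$S\ge\int(\theta-\xi)\cdot x. \tag{2.7}$$
Its *target* is then $\big(\frac12\int|\xi|^2,\ \int(\theta-\xi)\cdot\xi\big)$. It is *$\eta$-burning*, for $0<\eta<1$, if all its mechanisms satisfy
$$(1-\eta)S+D\ge\int(\theta-\xi)\cdot x. \tag{2.8}$$
Its target is then $\big(\frac12\int|\xi_+|^2,\ 0\big)$.

**Proposition 2.6.** *Consider finitely many plain or $\eta$-burning blocks of total mass one, whose targets add up to $(\pi,s)$. Let $R'\geq R$ bound all tastes, and also $|\xi|$ on the plain blocks. Let $0<\delta<1$ and assume that:*

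1. *their total distribution of tastes is within $\delta$ of $f$ in the Wasserstein distance $W_1$;*
2. *they have mechanisms with total profit at least $\pi-\delta$;*
3. *$k=2$, or $k=1$ and these mechanisms are ordered.*

*Then some market in $\mathcal H_k(f)$ has all its optimal outcomes within $C\delta^{1/4}/\eta$ of $(\pi,s)$, where $C$ depends only on $R'$. If all blocks are plain, one may take $\eta=1$.*

*Proof.* Call *shortfall* the target profit of a block minus its actual profit. By (2.1), the shortfall is at least $D+\frac12\int|x-\xi|^2$ on a plain block, and at least $\eta S$ on a burning one. Lemma 2.5 thus gives a stacked market $h^0$ with $\pi-2\delta\le\Pi^*(h^0)\le\pi$.

Couple a type $(\theta^0,a^0)$ drawn from $h^0$ with a taste $\theta$ of density $f$, so that $\mathbb E|\theta-\theta^0|\le\delta$. Multiply each coordinate of $a^0$ by an independent uniform variable on $[1,1+\delta]$, and call the result $a$. The law $h$ of $(\theta,a)$ belongs to $\mathcal H_k(f)$.

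Take any menu with nonnegative margins. By (2.2), the utilities of two coupled types differ by at most $C(|\theta-\theta^0|+\delta)$. The same bound holds for the regret of each for the choice of the other. Lemma 2.4 with $\tau=\sqrt\delta$, used in both directions, gives $|\Pi^*(h)-\Pi^*(h^0)|\le C\sqrt\delta$. It also turns an optimal menu for $h$ into a menu for $h^0$ that earns at least $\pi-C\sqrt\delta$ and whose surplus differs by at most $C\sqrt\delta$.

For this last menu the shortfalls add up to at most $C\sqrt\delta$. The burning blocks therefore have total surplus at most $C\sqrt\delta/\eta$. On the plain blocks, the waste is at most $C\sqrt\delta$ and $\|x-\xi\|_{L^2}\le C\delta^{1/4}$. By (2.1), their surplus is $\int(\theta-\xi)\cdot\xi+O(\delta^{1/4})$. ∎

**Chains.** A *chain* is a sequence of tastes $\theta^0\le\dots\le\theta^n$ with masses $m_i>0$. Put
$$M_i=\sum_{j\ge i}m_j,\qquad \ell^i=\frac{M_{i+1}}{m_i}(\theta^{i+1}-\theta^i),\qquad \ell^n=0.$$
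A summation by parts gives
$$\sum_{j\ge i}m_j(\theta^j-\ell^j)=M_i\theta^i. \tag{2.9}$$
If the types have scalar aversions $a^i$, then $u^0\ge0$ and the constraints of each type towards the previous one give
$$S\ge\sum_{i<n}M_{i+1}\Big((\theta^{i+1}-\theta^i)\cdot x^i-(a^{i+1}-a^i)y^i\Big). \tag{2.10}$$

With $a^i=1$, a chain is thus a plain block with $\xi=\theta-\ell$. If this $\xi$ is nonnegative and nondecreasing, the target is reached by the usual mechanism
$$x^i=\xi^i,\qquad y^i=0,\qquad u^i=\sum_{j<i}(\theta^{j+1}-\theta^j)\cdot\xi^j. \tag{2.11}$$
The next lemma supplies the mechanisms that destroy the rents.

**Lemma 2.7.** *Let $\xi^i\le\theta^i$ be nondecreasing in $i$, and suppose that $\theta^{i+1}-\theta^i=\rho_i(\theta^i-\xi^i)$ with $\rho_i>0$ for $i<n$. Put $a^0=1$ and $a^{i+1}=(1+\rho_i)a^i$. Then*
$$x^i=\xi^i_+,\qquad y^i=(\theta^i-\xi^i)\cdot x^i/a^i,\qquad t^i=|x^i|^2$$
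*is a mechanism in which every type gets zero. Its profit is $\frac12\sum m_i|\xi^i_+|^2$.*

*Proof.* Fix $i$ and put $Z^j=(\theta^j-\xi^i)/a^j$. Type $j$ gets $a^jx^i\cdot(Z^j-Z^i)$ from contract $i$. Moreover,
$$Z^{j+1}-Z^j=\rho_j(\xi^i-\xi^j)/a^{j+1}.$$
This is nonnegative for $j<i$ and nonpositive for $j\ge i$. Hence $Z^j\le Z^i$ for all $j$. ∎

## 3 What the undesirable quality can do to consumers: the 1D case

For scalar tastes, the bound of Theorem 2.1 is the only restriction.

**Theorem 3.1.** *Let $d=1$, and let $f$ be any density on $\mathbb R_+$ with bounded support. Then $\mathcal A_k(f)=\mathcal R(f)$ for every $k\ge1$. All the points $P_\lambda$, and the corner $(\Pi_0,0)$, are firmly attainable with $k=1$.*

The statement on the corner does not depend on how the seller breaks ties. For every $\varepsilon>0$ there is a joint density under which she gains less than $\varepsilon$ from the undesirable quality, and all her optimal menus leave consumers less than $\varepsilon$.

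For the uniform density on $[1,2]$, integration by parts gives $x_\lambda=\max(\lambda\theta,2\theta-2)$. Hence $S_{1/2}=13/36$, as announced in the introduction.

*Proof.* It is enough to treat $k=1$.

**Discretization.** Round tastes up to the next positive multiple of $\delta$, where $R/\delta$ is an integer. This gives a chain $0<\theta^0<\dots<\theta^n\le R$. For $\lambda,\eta\in[0,1)$ put
$$r^i=\kappa\theta^i-(1-\eta)\ell^i,$$
and let $\bar r$ be the nondecreasing sequence closest to $r$ for the quadratic norm with weights $m_i$. Call *stretch* a maximal interval of indices on which $\bar r$ is constant. The optimality conditions are
$$\sum_{j\ge i}m_j(\bar r^j-r^j)\ge0,\quad\text{with equality if a stretch starts at }i. \tag{3.1}$$

These conditions have two consequences. On each stretch, $\sum m_j(\bar r^j-r^j)z^j\ge0$ for every sequence $z$ that is nondecreasing there. Also, $\bar r\le r$ at the first index of a stretch and $\bar r\ge r$ at the last one, so that
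$$\bar r^i<\kappa\theta^i\quad(i<n),\qquad\bar r^n=\kappa\theta^n. \tag{3.2}$$

Let $\varphi\in\mathcal K$ vanish up to $\theta^0-\delta$, and have slope $\bar r^i_+$ from $\theta^i-\delta$ to the next such point. Since $\sum m_ir^i\bar r^i_+=\sum m_i(\bar r_+^i)^2$, evaluating $J_\lambda(\varphi)$ gives
$$\tfrac12\sum m_i(\bar r^i_+)^2\le V_\lambda+2R\delta+\eta R^2. \tag{3.3}$$

**The upper boundary.** Take $0<\lambda<1$, $\eta=0$ and $\xi=\lambda\theta+\bar r_+$. This sequence is nonnegative and nondecreasing, with $\xi^i<\theta^i$ for $i<n$ and $\xi^n=\theta^n$. By (2.9) and (3.1), the masses $m'=m$ satisfy
$$\sum_{j\ge i}m'_j(\xi^j-\theta^i)\ge0\quad\text{for all $i$ in the support $I$ of }m'. \tag{3.4}$$

For any nonzero $m'\ge0$ satisfying (3.4), the largest element of $I$ is $n$. There is a chain supported on $I$ whose virtual tastes are the $\xi^i$. Its masses $\tilde m_i$ are found from the top down by solving
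$$\tilde m_i(\theta^i-\xi^i)=\tilde M_{i'}(\theta^{i'}-\theta^i),$$
where $i'$ follows $i$ in $I$. By (2.9), this chain satisfies (3.4) with equality. Subtracting from $m'$ its largest admissible multiple therefore preserves (3.4) and shrinks the support. In finitely many steps we write $m$ as a sum of chains with decreasing supports.

Give each of them the mechanism (2.11). The menu of the chain on $I$ offers a taste $\theta$ the utility $\int_0^\theta\xi_I$. Here $\xi_I(\sigma)$ is the largest $\xi^i$ with $i\in I$ and $\theta^i\le\sigma$, or $0$ if there is none. This utility decreases when $I$ shrinks, so the mechanisms are ordered.

By Proposition 2.6, any limit $(\pi,s)$ of the total targets as $\delta\to0$ is firmly attainable. It lies in $\mathcal R(f)$ by Theorem 2.1. Since $\xi-\lambda\theta=\bar r_+$, inequality (3.3) gives $G_\lambda(\pi,s)\le0$. So $(\pi,s)=P_\lambda$ by Proposition 2.2. The points $P_0$ and $P_1$ follow by continuity.

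**The corner.** Take $\lambda=0$, $\eta>0$ and $\xi=\bar r$. By (3.2), Lemma 2.7 applies with $\rho_i=(\theta^{i+1}-\theta^i)/(\theta^i-\xi^i)$. We claim that its aversions make the chain an $\eta$-burning block.

For any mechanism and $i<n$, put
$$z^i=x^i-\frac{a^i}{\theta^i-\xi^i}\,y^i.$$
The coefficient of $y^i$ equals $(a^{i+1}-a^i)/(\theta^{i+1}-\theta^i)$, and it is constant on each stretch. Adding the two incentive constraints between neighbours shows that $z$ is nondecreasing on each stretch. By (2.10) and the first consequence of (3.1),
$$(1-\eta)S\ge\sum_{i<n}m_i(\theta^i-r^i)z^i\ge\sum_{i<n}m_i(\theta^i-\xi^i)z^i\ge\int(\theta-\xi)x-D .$$
This proves the claim.

The mechanism of Lemma 2.7 reaches the target profit, which is at most $\Pi_0+2R\delta+\eta R^2$ by (3.3). Optimal profits are always at least $\Pi_0$. We apply Proposition 2.6 to this single block, and let $\delta\to0$ and then $\eta\to0$.

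**Choice of a threshold.** Let $(\pi,s)\in\mathcal R(f)$. For $c\in[0,R]$ let $f_c=f\mathbf 1_{[0,c]}$, and let $W^c$ be the first-best surplus of $f-f_c$. All our definitions and results extend by homogeneity to masses other than one. Put
$$g(c)=\min_{0\le\lambda\le1}G_\lambda^{f_c}(\pi-W^c,s).$$
In the definition of $V_\lambda$ one may impose $\varphi(0)=0$ and $\varphi'\le R$, so $g$ is continuous. We have $g(R)\ge0$ and $g(0)\le\pi-W\le0$. Choose $c$ with $g(c)=0$, and put $\pi'=\pi-W^c$.

If $f_c=0$, then $(\pi,s)=P_1$ and we are done. Otherwise, by Proposition 2.2, the point $(\pi',s)$ is either a point $P_\lambda(f_c)$, or lies on the segment from $(\Pi_0(f_c),0)$ to $P_0(f_c)$.

Fix $\varepsilon>0$. The previous steps give $h_0,h_1\in\mathcal H_1(f_c)$ whose optimal outcomes are all within $\varepsilon$ of $(\pi',s_0)$ and $(\pi',s_1)$ respectively, with $s_0\le s\le s_1$. In the first case we take $h_0=h_1$. For $h_\tau=(1-\tau)h_0+\tau h_1$ we then have
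$$|\Pi^*(h_\tau)-\pi'|\le\varepsilon\qquad(0\le\tau\le1).$$
In the second case this holds because $\Pi^*$ is convex in $h$ and is at least $\Pi_0(f_c)$.

**Adding the high tastes.** Cut $(c,R]$ into short intervals $(c_j,c_{j+1}]$, $1\le j\le N$. Give the tastes of the $j$-th interval an aversion uniform on $[1,2]$ and the single contract $(c_j,0,c_j^2)$. Lower tastes get at most zero from this contract. These mechanisms, preceded by an optimal mechanism of $h_\tau$, are therefore ordered.

For any $\gamma>0$, Lemma 2.5 gives a density $h^+$ with marginal $f-f_c$, independent of $\tau$, such that
$$\Pi^*(h_\tau+h^+)\ge\Pi^*(h_\tau)+W^c-\gamma .$$
On $h^+$ we always have $\Pi+S\le W^c$. An optimal mechanism of $h_\tau+h^+$ is thus $\gamma$-optimal on $h_\tau$ and leaves at most $\gamma$ to $h^+$. For small $\gamma$, its profit is within $2\varepsilon$ of $\pi$. By compactness of menus, its surplus is within $3\varepsilon$ of $s_0$ when $\tau=0$, and of $s_1$ when $\tau=1$.

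The optimal surpluses form an interval for each $\tau$, with a closed graph, so their union is an interval. It contains a point within $3\varepsilon$ of $s$. ∎

The theorem extends to the separable distributions considered by Armstrong [1].

**Corollary 3.2.** *In any dimension, if $|\theta|$ and $\theta/|\theta|$ are independent, then $\mathcal A_k(f)=\mathcal R(f)$ for every $k\ge1$.*

*Proof.* Let $\tilde f$ be the density of $|\theta|$. Given $\tilde h\in\mathcal H_1(\tilde f)$, add an independent direction to obtain $h\in\mathcal H_1(f)$. A scalar mechanism lifts to $h$ with the same outcome, by selling the quality $\tilde x\,\theta/|\theta|$. Conversely, a mechanism of $h$ gives a scalar one on almost every ray, by projecting $x$ on the ray, and the margins do not decrease. So the lift of an optimal mechanism is optimal, and $\mathcal R(\tilde f)\subset\mathcal A_1(f)$.

Testing $J_\lambda$ with the functions $\varphi(|\theta_+|)$ gives $V_\lambda(f)\ge V_\lambda(\tilde f)$. Hence $\mathcal R(f)\subset\mathcal R(\tilde f)$, and Theorem 2.1 concludes the proof. ∎

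## 4 The multidimensional case

For $d\ge2$ there is no natural order on tastes. We replace it by the flow of the distortion $\theta-x_\lambda$. The first result needs no smoothness of $f$.

**Theorem 4.1.** *Let $0\le\lambda<1$. Suppose that some $\varphi\in\mathcal K$ maximizes $J_\lambda$ among all nonnegative Lipschitz functions. Then $P_\lambda$ is firmly attainable with $k=1$.*

In the mechanisms we construct, all buyers face the same nonlinear tariff up to a fixed fee. A small dose of the undesirable quality keeps the more averse agents away from the lower fees.

For the uniform density on a box, the hypothesis holds for every $\lambda<1$, and the number of undesirable qualities matters.

**Theorem 4.2.** *Let $d\ge2$ and let $f$ be uniform on $Q=\prod_i[0,L_i]$.*

1. *Every $P_\lambda$ is firmly attainable with $k=1$.*
2. *For $k\ge2$, every point of $\mathcal R(f)$ is firmly attainable, and so $\mathcal A_k(f)=\mathcal R(f)$.*
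3. *The corner $(\Pi_0,0)$ does not belong to $\mathcal A_1(f)$.*

Thus one undesirable quality always leaves a total surplus $\Pi+S$ that exceeds the classical profit by a fixed amount. With two, this protection disappears.

Both proofs use the following form of the method of characteristics.

**Lemma 4.3.** *Let $b$ be a bounded Lipschitz field and $g$ a compactly supported probability density. Suppose that $\mu=g+\operatorname{div}(bg)$ is a nonnegative measure. Draw $\theta_0$ from $\mu$, solve $\dot\theta_\sigma=b(\theta_\sigma)$, and let $T$ be an independent exponential time of mean one. Then $\theta_T$ has density $g$. For every locally Lipschitz $w$ and every event $E$ determined by $\theta_0$,*
$$\mathbb E\big[(w(\theta_T)-w(\theta_0))\mathbf 1_E\big]=\mathbb E\big[(b\cdot\nabla w)(\theta_T)\mathbf 1_E\big]. \tag{4.1}$$

*Proof.* By mollification, $\int\zeta\,d\mu=\int(\zeta-b\cdot\nabla\zeta)g$ for every Lipschitz $\zeta$. In particular $\mu$ has mass one. Let $\zeta_\sigma$ be the composition of a test function $\zeta$ with the flow at time $\sigma$. Then $\partial_\sigma\zeta_\sigma=b\cdot\nabla\zeta_\sigma$ almost everywhere, and so
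$$\frac d{d\sigma}\Big(e^{-\sigma}\int\zeta_\sigma g\Big)=-e^{-\sigma}\int\zeta_\sigma\,d\mu .$$
Integrating over $\sigma>0$ gives $\int\zeta g=\mathbb E\zeta(\theta_T)$.

For bounded Borel $\Phi$ we have $\mathbb E[\mathbf 1_E\int_0^T\Phi(\theta_\sigma)d\sigma]=\mathbb E[\mathbf 1_E\Phi(\theta_T)]$. So the path almost surely spends no time in a given null set, and the chain rule gives (4.1). ∎

*Proof of Theorem 4.1.* Put
$$\psi=\tfrac\lambda2|\theta_+|^2+\varphi,\qquad B=\tfrac\kappa2|\theta_+|^2-\varphi,\qquad b=\nabla B .$$
Then $\kappa\psi=\lambda B+\varphi$. On $\mathbb R^d_+$ we have $\nabla\psi=x_\lambda$ and $b=\theta-x_\lambda$. Adding nonnegative test functions to $\varphi$ shows that $\mu=f+\operatorname{div}(bf)$ is a nonnegative measure. Rescaling $\varphi$ shows that $\int\varphi\,d\mu=0$.

**Regularization.** Let $j_\varepsilon$ be a standard mollifier, and let $g_0$ be the uniform density on the ball of radius $R+2$. Put
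$$f_\varepsilon=(1-\varepsilon)f*j_\varepsilon+\varepsilon g_0,\qquad b_\varepsilon=(1-\varepsilon)\frac{(bf)*j_\varepsilon}{f_\varepsilon},$$
with $b_\varepsilon=0$ outside the ball. The fields $b_\varepsilon$ are smooth and uniformly bounded. Lemma 4.3 applies to $(b_\varepsilon,f_\varepsilon)$, with initial law $(1-\varepsilon)\mu*j_\varepsilon+\varepsilon g_0$.

As $\varepsilon\to0$, we have $f_\varepsilon\to f$ and $b_\varepsilon f_\varepsilon\to bf$ in $L^1$. Hence the field $\xi=\theta-b_\varepsilon$ satisfies $\int|\xi-\nabla\psi|^2f_\varepsilon\to0$. Also $\mathbb E\varphi(\theta_0)\to0$, and
$$\mathbb E\big(B(\theta_0)-B(\theta_T)\big)_+\le\int(b_\varepsilon\cdot b)_-\,f_\varepsilon\longrightarrow\int(|b|^2)_-\,f=0 .$$
Since $\kappa\psi=\lambda B+\varphi$ and $\varphi\ge0$, it follows that
$$\mathbb E\big(\psi(\theta_0)-\psi(\theta_T)\big)_+\to0 . \tag{4.2}$$

**Choice of the fees.** Fix $\delta>0$, and let $F$ be the multiple of $\delta$ in $(\psi(\theta_0)-2\delta,\ \psi(\theta_0)-\delta]$. Split the law of $\theta_T$ according to the finitely many values of $F$, and give everybody the aversion $1$.

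Each piece is a plain block with the field $\xi$. Indeed, a mechanism on it has a nonnegative convex Lipschitz indirect utility $w$, with $x=\nabla w$ almost everywhere. Formula (4.1) then gives (2.7).

In the block with fee $F$, give a type with $\psi(\theta)\ge F$ the contract
$$\big(\nabla\psi,\ 0,\ \theta\cdot\nabla\psi-\psi+F\big),$$
and give the other types the null contract. The utility is $(\psi-F)_+$. By convexity of $\psi$, these are mechanisms, and they are ordered by increasing $F$.

By (4.2), the mass of types with $\psi<F$ tends to zero with $\varepsilon$. By (4.1),
$$\mathbb E[\psi(\theta_T)-F]\le\int b_\varepsilon\cdot\nabla\psi\,f_\varepsilon+2\delta.$$
The total profit is therefore at least
$$\int\Big(\xi\cdot\nabla\psi-\tfrac12|\nabla\psi|^2\Big)f_\varepsilon-2\delta-o(1)=\tfrac12\int|\xi|^2f_\varepsilon-2\delta-o(1).$$
The total target tends to $P_\lambda$. We conclude by Proposition 2.6, letting $\varepsilon\to0$ and then $\delta\to0$. ∎

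We now study the box. For the square and $\lambda=0$, the convexity asserted below is due to McCann, Rankin & Zhang [10]. Our proof uses the classical translation argument for obstacle problems.

**Lemma 4.4.** *Let $f$ be uniform on $Q$ and $0\le\lambda<1$. The hypothesis of Theorem 4.1 holds. The field $b=\theta-x_\lambda$ extends to a bounded Lipschitz field on $\mathbb R^d$, tangent to the faces of $Q$. On $Q$ we have $0\le b\le\kappa\theta$, and $x_\lambda$ is order preserving.*

*Proof.* Let $\Lambda=\prod_i2L_i\mathbb Z$ and $q=\frac\kappa2\operatorname{dist}(\cdot,\Lambda)^2$. On the torus $\mathbb R^d/\Lambda$, let $B$ be the unique minimizer of $\int(\frac12|\nabla B|^2-B)$ among $H^1$ functions with $B\le q$. It is even in each variable and satisfies $\Delta B\ge-1$.

It is also the largest $H^1$ function below $q$ with this property. If $B'$ is another one, testing the two inequalities with $(B'-B)_+$ shows that this function is constant. The constant is zero by minimality.

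The function $q$ is a minimum of quadratics with Hessian $\kappa I$. For any vector $e$, we may therefore take
$$B'=\tfrac12\big(B(\cdot+e)+B(\cdot-e)\big)-\tfrac\kappa2|e|^2.$$
This gives $D^2B\le\kappa I$. Together with $\Delta B\ge-1$, it shows that $b=\nabla B$ is Lipschitz. We have $\Delta B=-1$ on the open set $\{B<q\}$. By symmetry, $b_i=0$ when $\theta_i\in\{0,L_i\}$.

The function $\varphi=\frac\kappa2|\theta|^2-B$ is nonnegative, convex and even in each variable. It is thus nondecreasing on $Q$, which gives $b\le\kappa\theta$, with equality where $\varphi=0$. Its restriction to $Q$ extends to an element of $\mathcal K$. Up to a constant, $J_\lambda(\varphi)=-\mathbb E[\frac12|\nabla B|^2-B]$. Any competitor on $Q$ can be reflected to the torus, so $\varphi$ maximizes $J_\lambda$ among nonnegative Lipschitz functions.

On the slab $\{0\le\theta_i\le L_i\}$ of the torus, $b_i$ vanishes on the boundary, is nonnegative on $\{B=q\}$ and is harmonic elsewhere. Hence $b_i\ge0$ there.

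It remains to show that $b_i$ is nonincreasing in $\theta_j$ on $Q$ for $j\ne i$. Let $\mathbf e_j$ be the $j$-th unit vector. Suppose that $b_i(\theta+\sigma\mathbf e_j)-b_i(\theta)$ has a positive maximum over $\sigma\ge0$ and $\theta,\ \theta+\sigma\mathbf e_j\in Q$. At a maximum point we have $\sigma>0$ and $0<\theta_i<L_i$. Also $\varphi(\theta)>0$, since otherwise $b_i(\theta)=\kappa\theta_i\geq b_i(\theta+\sigma \mathbf e_j)$. By monotonicity, $\varphi(\theta+\sigma\mathbf e_j)>0$ as well.

For this fixed $\sigma$, the difference is therefore harmonic in a full neighbourhood of $\theta$. It has a local maximum at $\theta$, because reflections in the faces send nearby pairs of points to admissible pairs. So it is locally constant. The maximum thus persists as $\theta_i$ decreases to $0$, where the difference vanishes. This is a contradiction. ∎

*Proof of Theorem 4.2.* Part 1 follows from Theorem 4.1, Lemma 4.4 and the continuity of $P_\lambda$ at $\lambda=1$.

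**Two qualities give the whole region.** Fix $\lambda<1$. As in the proof of Theorem 4.1, $\mu=f+\operatorname{div}(bf)$ is nonnegative, and Lemma 4.3 now applies directly to $(b,f)$. The paths stay in $Q$. By Lemma 4.4, both $\theta_\sigma$ and $x_\lambda(\theta_\sigma)$ are nondecreasing in $\sigma$, and $0\le x_\lambda(\theta_\sigma)\le\theta_\sigma$.

To a starting point we associate the chain $\theta^i=\theta_{i\delta}$, with $M_i=e^{-i\delta}$ for $0\le i\le n$. Since $\frac d{d\sigma}(e^{-\sigma}\theta_\sigma)=-e^{-\sigma}x_\lambda(\theta_\sigma)$, we have
$$\theta^i-\ell^i=\frac1{m_i}\int_{i\delta}^{(i+1)\delta}e^{-\sigma}x_\lambda(\theta_\sigma)\,d\sigma\qquad(i<n).$$
The sequence $\theta^i-\ell^i$, whose last term is $\theta^n$, is thus nonnegative and nondecreasing.

This chain can be used in two ways. With constant aversion it is a plain block, and (2.11) reaches its target. Alternatively, put
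$$\xi=\theta-(1-\eta)\ell,\qquad\rho_i=\frac{m_i}{(1-\eta)M_{i+1}}.$$
Then Lemma 2.7 applies. With its aversions, (2.10) gives (2.8), so the chain is an $\eta$-burning block. The mechanism of that lemma reaches its target.

Approximate $\mu$ by finitely supported measures on $Q$, and let $\delta\to0$ and $n\delta\to\infty$. The joint law of $(\theta,\theta-\ell)$ in the resulting mixture of chains tends to the law of $(\theta,x_\lambda(\theta))$ under $f$. Use a fraction $\omega\in[0,1]$ of each chain as a plain block and the rest as a burning block. Proposition 2.6 with $k=2$, followed by $\eta\to0$, shows that $(\Pi_\lambda,\omega S_\lambda)$ is firmly attainable. Part 2 follows from Proposition 2.2.

**Prices near the corner.** Suppose that a sequence of optimal mechanisms of markets in $\mathcal H_1(f)$ has $(\Pi,S)\to(\Pi_0,0)$. By (2.4), $\mathbb E|x-x_0|^2\to0$. We claim that $\mathbb E\big|t-|x|^2\big|\to0$ as well.

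Enlarge the menu by all multiples of its contracts with a factor in $[0,2]$. Fix $0<\nu<1$, and assign to each type her own contract multiplied by $1+\nu\operatorname{sign}(t-|x|^2)$. Her regret is at most $2u$. Her margin increases by at least $\nu\big|t-|x|^2\big|-\frac12\nu^2|x|^2$. By Lemma 2.4, (2.5) and optimality,
$$\Pi\ge(1-\tau)\Big(\Pi+\nu\,\mathbb E\big|t-|x|^2\big|-\nu^2\Pi-2S/\tau\Big).$$
We pass to the limit along the sequence, then let $\tau\to0$, then $\nu\to0$. This proves the claim.

**A necessary condition on cycles.** Put $\beta=(\theta-x_0)\cdot x_0$. Let $\theta^1,\dots,\theta^N,\theta^{N+1}=\theta^1$ be interior points of $Q$ at which $\beta>0$. Every neighbourhood of $\theta^l$ has a fixed positive mass. Along the sequence of markets we can therefore choose types whose tastes tend to $\theta^l$ and for which
$$x^l\to x_0(\theta^l),\qquad t^l\to|x_0(\theta^l)|^2,\qquad u^l\to0 .$$
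Their aversions $a^l$ satisfy $a^ly^l\to\beta(\theta^l)$. The constraint of type $l+1$ towards type $l$ then gives
$$\liminf\frac{a^{l+1}}{a^l}\ge1+\frac{(\theta^{l+1}-\theta^l)\cdot x_0(\theta^l)}{\beta(\theta^l)} .$$
The product of the ratios $a^{l+1}/a^l$ around the cycle is one. Take fine subdivisions of a smooth loop, with either orientation, and pass to logarithms. We find that the form $x_0\cdot d\theta/\beta$ has zero integral along every loop in the interior of $Q$ on which $\beta>0$. Since $x_0$ is a gradient, $\nabla\beta$ must be parallel to $x_0$ wherever these functions are smooth and $\beta>0$.

**Failure at the top vertex.** Let $L=(L_1,\dots,L_d)$ and $z=L-\theta$, and take $B$ and $\varphi$ from Lemma 4.4 with $\lambda=0$. Since $\nabla\varphi(L)=L$, we have $\varphi(L)>0$. Near $L$, the function $B$ thus solves $\Delta B=-1$. It is analytic there, and even in each $z_i$. Consequently
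$$b_i=H_iz_i+O(|z|^3),\qquad H_i\ge0,\qquad\sum_iH_i=1 .$$
It follows that
$$(x_0)_i=L_i-(1+H_i)z_i+O(|z|^3),\qquad\beta=\sum_i\big(H_iL_iz_i-H_i(1+H_i)z_i^2\big)+O(|z|^3).$$
In particular $\beta>0$ on open subsets of $Q$ arbitrarily close to $L$. By analyticity, the function
$$(x_0)_j\,\partial_{z_i}\beta-(x_0)_i\,\partial_{z_j}\beta$$
must vanish identically near $L$ for all $i\ne j$. Its constant term is $L_iL_j(H_i-H_j)$, and its coefficient of $z_i$ is $L_j(1+H_i)(H_j-2H_i)$. These two numbers cannot both vanish if $H_i>0$, and some $H_i$ is positive. This contradiction proves part 3. ∎

## 5 Summary and conclusions

We have studied the welfare consequences of undesirable qualities, with linear utilities and quadratic cost, when only the density of tastes is known. One family of Rochet–Choné problems bounds the outcomes in every dimension. The bound is exact for all scalar densities and for tastes whose norm is independent of their direction. With at least two undesirable qualities, it is also exact for uniform tastes on a box with a vertex at the origin.

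The answer is asymmetric. If the seller gains $\varepsilon$, consumers gain at most $2\sqrt{W\varepsilon}$. In the cases just listed, they can lose almost everything however small $\varepsilon$ is. A small effect on profit is therefore no evidence that an undesirable quality is harmless.

The number of undesirable qualities plays a role that has no counterpart for scalar tastes. On a box, one quality is enough to reach every efficient outcome. Destroying all the rents at no gain requires a second one, because no scalar aversion can grow at the right rate in all directions at once.

Two questions remain open. We have not determined the lower boundary of $\mathcal A_1(f)$ for the box. Nor have we determined the attainable set for general multidimensional densities with an active convexity constraint, as happens for uniform tastes on squares that are shifted away from the origin [10].
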